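\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{The sign of the volatility effect in an investment problem\\ with isoelastic profit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how demand volatility moves the threshold of an irreversible investment without construction lag, when profit is any positive power of demand. If the power exceeds one, volatility raises both the value of the project and the value of waiting. We prove that the threshold nevertheless cannot fall when demand is a geometric Brownian motion and the discounted cost is any continuous function of time and finitely many Brownian factors that decreases to zero in conditional mean. The added volatility must be independent of these factors, and either permanent or fading. The proof is a coupling of stopping times and needs no solution of the investment problem. For permanent added volatility, the same sign holds when demand and cost form a two-dimensional exponential L\'evy process with arbitrary shocks. The sign can be reversed when downward demand shocks are combined with a cost that has two components.
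\end{abstract}

\section{Introduction}

An irreversible investment that can be postponed is an option, and a basic question of real options analysis is whether more uncertainty makes a firm more reluctant to exercise it. Two mechanisms point in opposite directions. Uncertainty makes waiting more valuable \cite{MS,DP}. But a firm that can adjust its inputs has a profit that is convex in demand, so uncertainty also makes the project more valuable. This is the effect of Hartman \cite{Hartman} and Abel \cite{Abel}. The balance between the two is known as the problem of the sign of the investment--uncertainty relationship \cite{Caballero}.

Let the profit be proportional to $X^\theta$, where $X$ is the demand. If $X$ is a geometric Brownian motion (GBM) and is the only source of uncertainty, the explicit solution shows that volatility raises the investment threshold \cite{DP,AE}. Nunes and Pimentel \cite{NP} add a random investment cost, shocks and a construction lag. They sign the effect of demand volatility only on a subinterval of $0<\theta\le1$, where the two mechanisms agree. With several additive factors the boundary is characterized through integral equations \cite{CS,DF}. The comparison results for such models \cite{OS,Compernolle,DF} use the convexity of the value function and a payoff that does not change with volatility. This argument does not apply when $\theta>1$, because the payoff then increases too. To our knowledge, no general result on the sign is available in this case.

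We prove three results, all for a project without construction lag.
\begin{enumerate}
\item Let demand be a GBM. Let the discounted cost be any continuous function of time and finitely many Brownian factors that decreases to zero in conditional mean. Then added independent demand volatility never lowers the threshold, for any $\theta>0$ (Theorem~\ref{th:main}). The added volatility may be permanent, or it may fade along a random path. Fixed costs, sums of correlated cost factors and concave increasing cost functions are covered, provided that the input prices grow more slowly than the discount rate.
\item Let demand and cost form an exponential L\'evy process in two dimensions. Then permanent added independent volatility strictly raises the threshold, for any $\theta>0$ and any shocks. Among independent exponential L\'evy risks without upward jumps, we identify exactly those that never lower it (Theorem~\ref{th:levy}).
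\item The two results cannot be merged. For every $\theta>1$, there is a model with downward demand shocks and two cost components in which more volatility lowers the threshold (Theorem~\ref{th:counter}).
\end{enumerate}

The first result is the main one. Its proof turns any bounded stopping time of the calm market into a randomized stopping time of the volatile market. The new time has no larger expected cost, and its forgone profit obeys an explicit bound. Time changes were used to compare option prices by Hobson \cite{Hobson}, and carrying a conditional expectation as an extra state variable is familiar from constrained stopping \cite{AKK}. The new step is to combine a random slowing of the clock with a rotation of the driving noises, tuned to offset the effect of convexity. The second result starts from the known Wiener--Hopf description of the threshold \cite{Mordecki,Boyarchenko}.

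The results concern the threshold, and not the distribution of the investment date. Construction lags \cite{BS} and exit options \cite{Kwon} are known to be able to reverse the sign. Proposition~\ref{prop:lag} gives the exact contribution of a lag in the L\'evy model.

Section 2 describes the model. Section 3 defines the threshold and constructs the coupling. Section 4 contains the three theorems, Section 5 concludes, and Section 6 proves the auxiliary lemmas.

\section{The model}

\subsection{The dynamics of demand and cost}

The firm observes a demand process $X$, with $X_0=x>0$, and an investment cost $I$. Given a discount rate $\rho>0$ and an elasticity $\theta>0$, put
\[
A_t=e^{-\rho t}(X_t/x)^\theta,\qquad C_t=e^{-\rho t}I_t,\qquad C_\infty=0 .
\]
We consider two kinds of market. In both, $\log X$ is a L\'evy process and we assume that
\[
\E A_t=e^{-ht}\quad\text{with } h>0 .
\]
All filtrations are taken complete and right-continuous.

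\begin{ass}[Diffusion market]\label{ass:D}
The firm observes a standard Brownian motion $W$ in $\R^d$, and
\[
X_t=x\exp\{(\mu-|\sigma|^2/2)t+\sigma\cdot W_t\},\qquad C_t=c(t,W_t).
\]
Here $\mu\in\R$, $\sigma\in\R^d$, and $c\ge0$ is a continuous function such that, for all $t,u\ge0$ and $w\in\R^d$,
\begin{equation}\label{eq:exc}
\E\,c(t+u,w+W_u)\le c(t,w),\qquad \lim_{u\to\infty}\E\,c(t+u,w+W_u)=0 .
\end{equation}
\end{ass}

In this market $A_t=\exp\{a\cdot W_t-(|a|^2/2+h)t\}$, with $a=\theta\sigma$. Condition \eqref{eq:exc} says that postponing the purchase never raises its expected discounted price, and that this price tends to zero. Two families of examples show its range.
\begin{itemize}
\item Let $I_t=\Phi(Y^1_t,\dots,Y^m_t)$, where $\Phi\ge0$ is concave and nondecreasing on $[0,\infty)^m$. The input prices $Y^j$ are GBMs with growth rates $\mu_j<\rho$, arbitrarily correlated with each other and with demand. Put $\bar\mu=\max(0,\mu_1,\dots,\mu_m)$. Then
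\[
\E[\Phi(Y_{t+u})\mid Y_t]\le\Phi(e^{\bar\mu u}Y_t)\le e^{\bar\mu u}\Phi(Y_t),
\]
which gives \eqref{eq:exc}. A linear $\Phi$ is the additive cost of \cite{OS}.
\item Let $I_t$ be the present value at time $t$ of a cost flow $f(r,W_r)$, $r\ge t$, where $f$ is bounded, continuous and nonnegative. No monotonicity or convexity of $f$ is needed.
\end{itemize}

\begin{ass}[L\'evy market]\label{ass:L}
The pair $(\log X,\log I)$ is a L\'evy process in $\R^2$, and $\E C_t=C_0e^{-\delta t}$ with $\delta>0$.
\end{ass}

This contains the dynamics of \cite{NP}, where $X$ and $I$ are independent jump diffusions.

\subsection{The valuation model and the added risk}

Investing adds $\kappa X_t^\theta$ to the profit flow, where $\kappa>0$. With $y=\kappa x^\theta$, the value of investing at a stopping time $\tau\in[0,\infty]$ is
\[
J^\tau(y)=y\,\E\int_\tau^\infty A_t\,dt-\E C_\tau ,
\]
and the value of the option is $V(y)=\sup_\tau J^\tau(y)$.

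To add risk, we replace $X$ by $XM$, where $M$ is a positive process that starts at $1$ and is independent of the market. The cost is unchanged, and the firm also observes the processes that drive $M$. Thus $A$ becomes $AM^\theta$. We always assume that the project keeps a finite value, that is, $\E\int_0^\infty A_tM_t^\theta\,dt<\infty$.

The basic example is
\begin{equation}\label{eq:mps}
M_t=\exp(sB_t-s^2t/2),
\end{equation}
with $B$ an independent Brownian motion. It adds $s^2$ to the variance rate of demand and leaves expected demand unchanged. It also replaces $h$ by $h-\theta(\theta-1)s^2/2$. For $\theta>1$ this raises the value $y/h$ of the project, which is the Hartman--Abel effect.

\section{The optimal stopping problem}

\subsection{The investment threshold}

The gain from waiting until $\tau$ is
\[
J^\tau(y)-J^0(y)=C_0-\E C_\tau-y\,\E\int_0^\tau A_t\,dt .
\]
Immediate investment is therefore optimal if and only if $y\ge y^\star$, where
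\begin{equation}\label{eq:index}
y^\star=\sup_{\tau:\ \Prob(\tau>0)>0}\ \frac{C_0-\E C_\tau}{\E\int_0^\tau A_t\,dt}\in[0,\infty].
\end{equation}
This is the usual expression of a threshold as a Gittins-type index; see \cite{BEK}. We write $y^\star(M)$ for the threshold after the risk $M$ has been added. The inequality $y^\star(M)\ge y^\star$ means that a firm that strictly prefers to wait without the added risk also strictly prefers to wait with it.

Let $(\F_t)$ be the firm's filtration. A random time $\tau$, possibly defined on a larger space, is a \emph{randomized stopping time} if $\Prob(\tau\le t\mid\F_\infty)$ is $\F_t$-measurable for every $t$. The next two lemmas are standard, and Section~\ref{sec:proofs} gives their short proofs.

\begin{lemma}\label{lem:rand}
If $y^\star<\infty$, then $C_0-\E C_\tau\le y^\star\,\E\int_0^\tau A_t\,dt$ for every randomized stopping time $\tau$. The same holds after a risk has been added. In particular, observing a further independent process does not change the threshold.
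\end{lemma}

In a L\'evy market, let $\widetilde\Prob$ have density $e^{\delta t}C_t/C_0$ on the history up to time $t$. Under $\widetilde\Prob$, the process $Z_t=\log(A_tC_0/C_t)$ is a L\'evy process.

\begin{lemma}\label{lem:WH}
Let Assumption~\ref{ass:L} hold.
\begin{itemize}
\item[(i)] The threshold is $y^\star=\delta C_0\,e^{F(Z)}$, where
\[
F(Z)=\int_0^\infty\frac{e^{-\delta t}}{t}\,\widetilde\E\,(1-e^{Z_t})^+\,dt<\infty .
\]
In particular, $y^\star=C_0\max(h,\delta)$ in a deterministic market.
\item[(ii)] If $I\equiv1$ and $X^{\theta r}$ is a supermartingale for some $r>1$, then
\[
V(y)\le\frac{(r-1)^{r-1}}{r^r}\Big(\frac yh\Big)^r,\qquad y^\star\le\frac{hr}{r-1}.
\]
\end{itemize}
\end{lemma}

\subsection{Moving a stopping time to a more volatile market}

In a diffusion market we have no formula for $y^\star$, so we compare the ratios in \eqref{eq:index} directly. Keeping the same stopping time after adding \eqref{eq:mps} does not work, since for $\theta>1$ the denominator increases.

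Instead, we run the old rule on a slower clock and let it see only part of the market noise. By \eqref{eq:exc}, the extra time and the unseen noise can only lower the expected cost. We correlate the part that the rule sees with the added noise, so that the firm tends to keep waiting when the added noise depresses demand.

For $g\ge0$ and $0<p\le1$, put
\[
\varphi(g,p)=\frac1h\int_p^1r^{-g}\,dr .
\]
This function is nonnegative, nondecreasing in $g$ and decreasing in $p$. The profit forgone in the original market is $\E\int_0^\tau A_t\,dt=(1-\E A_\tau)/h=\varphi(0,\E A_\tau)$.

\begin{proposition}\label{prop:coupling}
Let Assumption~\ref{ass:D} hold. Let $B$ be a standard Brownian motion and $\varepsilon$ a nonnegative, nonincreasing, right-continuous process, with $W$, $B$ and $\varepsilon$ independent. Suppose that $\varepsilon(0)^2\le2h\bar g$ for a constant $\bar g$.

For every bounded stopping time $\tau$ of $W$, there is a randomized stopping time $\tau'$ of $(W,B,\varepsilon)$ such that
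\begin{equation}\label{eq:coupling}
\E C_{\tau'}\le\E C_\tau,\qquad
\E\int_0^{\tau'}A_t\exp\Big(\int_0^t\varepsilon\,dB\Big)dt\le\varphi(\bar g,\E A_\tau).
\end{equation}
\end{proposition}

\begin{proof}
Only joint laws matter, so we construct a copy $(W',B',\varepsilon)$ of $(W,B,\varepsilon)$ together with $\tau'$. We start from $W$, $\varepsilon$ and a further independent Brownian motion $U$ in $\R^d$. Let $\mathcal G_u$ be generated by $(W,U)$ up to time $u$ and by the whole path of $\varepsilon$.

\smallskip
\emph{Step 1. The state of the old rule.}
The martingale $N_u=\E[A_\tau\mid W_v,\,v\le u]$ is continuous and strictly positive. By martingale representation \cite[Chapter V]{RY},
\[
dN_u=N_u(a+z_u)\cdot dW_u\quad\text{on }[0,\tau],
\]
where $z$ is progressive in the filtration of $W$ and $\int_0^\tau|z_u|^2du<\infty$ almost surely. Set $z=0$ after $\tau$.

For $u\le\tau$, put $p_u=N_u/A_u$. Then $p_0=\E A_\tau$, and $0<p_u\le1$ because $A$ is a supermartingale. It\^o's formula gives
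\begin{equation}\label{eq:logp}
d\log p_u=z_u\cdot(dW_u-a\,du)+\big(h-|z_u|^2/2\big)du .
\end{equation}

\smallskip
\emph{Step 2. The clock.}
Let $T$ solve
\begin{equation}\label{eq:clock}
T_u=u+\int_0^u|\zeta_v|^2dv,\qquad \zeta_v=\frac{\varepsilon(T_v)}{2h}\,z_v .
\end{equation}
For constant $\varepsilon$ this is an explicit definition. In general, the distance between two solutions cannot increase, because $\varepsilon$ is nonincreasing. The solution is therefore unique on every interval $[0,u]$.

For existence, use the Lipschitz functions $\varepsilon_n(t)=n\int_{t-1/n}^t\varepsilon(r\vee0)\,dr$, which are nonincreasing in $t$ and in $n$. Picard iteration gives adapted solutions $T^n$, and by comparison they decrease to a limit $T$. This limit is strictly increasing, so $T_u$ is a continuity point of $\varepsilon$ for all but countably many $u$. At these points $\varepsilon_n(T^n_u)\to\varepsilon(T_u)$, and dominated convergence gives \eqref{eq:clock}.

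\smallskip
\emph{Step 3. The new market.}
Let $e_u=z_u/|z_u|$, or a fixed unit vector if $z_u=0$. Thus $\zeta_u=|\zeta_u|e_u$. Define $W'$, $B'$ and $\tau'$ by
\begin{equation}\label{eq:rotation}
W'_{T_u}=W_u+\int_0^u|\zeta_v|\,dU_v,\qquad
B'_{T_u}=\int_0^u\zeta_v\cdot dW_v-\int_0^ue_v\cdot dU_v,\qquad \tau'=T_\tau .
\end{equation}
As processes in $u$, these are $d+1$ continuous local martingales, each with quadratic variation $T_u$. They are pairwise orthogonal, since the covariation rate of the $i$-th coordinate of $W'_{T}$ with $B'_{T}$ is $\zeta^i-|\zeta|e^i=0$. By L\'evy's characterization, $(W',B')$ is a standard Brownian motion in the filtration $(\mathcal G_{T^{-1}(t)})$. In particular, it is independent of $\varepsilon$. Moreover, $\tau'$ is a finite stopping time of this filtration.

We check that $\tau'$ is a randomized stopping time of $(W',B',\varepsilon)$. Fix $t$. The increments of $(W',B')$ after $t$ are independent of $\mathcal G_{T^{-1}(t)}$, so they can be dropped from the conditioning in $\Prob(\tau'\le t\mid W',B',\varepsilon)$. By uniqueness in \eqref{eq:clock}, replacing $\varepsilon$ by $\varepsilon(\cdot\wedge t)$ changes neither the event $\{\tau'\le t\}$ nor the path of $(W',B')$ on $[0,t]$. These are thus functions of $W$, $U$ and $\varepsilon(\cdot\wedge t)$. Since $(W,U)$ is independent of $\varepsilon$, the values of $\varepsilon$ after $t$ can be dropped as well.

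\smallskip
\emph{Step 4. The cost.}
Given $(W,\varepsilon)$, the vector $\int_0^\tau|\zeta|\,dU$ is centred Gaussian, with covariance $T_\tau-\tau$ times the identity. Hence \eqref{eq:exc} gives
\[
\E\big[c(\tau',W'_{\tau'})\mid W,\varepsilon\big]\le c(\tau,W_\tau).
\]
This proves the first inequality in \eqref{eq:coupling}.

\smallskip
\emph{Step 5. The forgone profit.}
Put
\[
A'_t=\exp\Big(a\cdot W'_t-(|a|^2/2+h)t+\int_0^t\varepsilon\,dB'\Big),\qquad
\bar A_u=\E\big[A'_{T_u}\mid W,\varepsilon\big].
\]
Write $\hat\varepsilon_u=\varepsilon(T_u)$ and $g_u=\hat\varepsilon_u^2/(2h)$. By \eqref{eq:clock} and \eqref{eq:rotation},
\[
\log\frac{A'_{T_u}}{A_u}
=\int_0^u\hat\varepsilon\,\zeta\cdot dW+\int_0^u\big(|\zeta|a-\hat\varepsilon e\big)\cdot dU
-\Big(\frac{|a|^2}2+h\Big)\int_0^u|\zeta|^2dv .
\]
The integral against $U$ is conditionally Gaussian. Integrating it out gives
\[
\log\frac{\bar A_u}{A_u}
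=\int_0^u\hat\varepsilon\,\zeta\cdot(dW-a\,dv)+\int_0^u\Big(\frac{\hat\varepsilon^2}2-h|\zeta|^2\Big)dv .
\]
Our choice of $\zeta$ gives $\hat\varepsilon\zeta=gz$, $\hat\varepsilon^2/2=gh$ and $h|\zeta|^2=g|z|^2/2$. Comparing with \eqref{eq:logp}, we obtain
\[
\bar A_u=A_u\Lambda_u,\qquad \Lambda_u=\exp\int_0^ug_v\,d\log p_v,\qquad u\le\tau .
\]

Let $D=p\,\partial/\partial p$. The definition of $\varphi$ gives
\[
(D+g)\varphi=\varphi-\frac1h,\qquad (D+g)^2\varphi=\varphi-\frac{1+g}h .
\]
Write $\varphi_u=\varphi(g_u,p_u)$. The process $g$ is nonincreasing and $\varphi$ is nondecreasing in $g$. The variation of $g$, including its jumps, therefore contributes a term $-dK_u$ to It\^o's formula, with $K$ nondecreasing. Using \eqref{eq:logp},
\begin{align*}
d(\Lambda_u\varphi_u)
&=\Lambda_u\Big[\Big(\varphi_u-\frac1h\Big)d\log p_u+\frac12\Big(\varphi_u-\frac{1+g_u}h\Big)|z_u|^2du\Big]-dK_u\\
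&=\Lambda_u\Big[\Big(\varphi_u-\frac1h\Big)z_u\cdot(dW_u-a\,du)+\big(h\varphi_u-1-|\zeta_u|^2\big)du\Big]-dK_u .
\end{align*}
Now multiply by $A$, for which $dA=A(a\cdot dW-h\,du)$. The covariation cancels the term in $a\,du$, and the drift of $A$ cancels $h\varphi_u$. Since $dT_u=(1+|\zeta_u|^2)du$, the process
\[
\bar A_u\varphi_u+\int_0^u\bar A_v\,dT_v ,
\]
stopped at $\tau$, is a nonnegative local supermartingale with bounded initial value. It is thus a supermartingale, and
\[
\E\int_0^{\tau'}A'_t\,dt=\E\int_0^\tau\bar A_u\,dT_u\le\E\,\varphi(g_0,p_0)\le\varphi(\bar g,\E A_\tau).\qedhere
\]
\end{proof}

\section{Comparative statics}

\subsection{Comparative statics in a diffusion market}

The bound $\varphi(\bar g,p)$ exceeds $\varphi(0,p)$, but the two agree to first order at $p=1$. This suffices, because the ratio \eqref{eq:index} does not change if a rule is followed only with a small probability.

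\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:D} hold, with any $\theta>0$. Let $B$ be a standard Brownian motion and $(s_t)$ a bounded, nonnegative, nonincreasing, right-continuous process, with $W$, $B$ and $s$ independent. For $\beta\ge0$, put
\[
M_t=\exp\Big(\int_0^ts_r\,dB_r-\beta\int_0^ts_r^2\,dr\Big).
\]
Then $y^\star(M)\ge y^\star$.
\end{theorem}

The value $\beta=1/2$ preserves expected demand. The value $\beta=0$ preserves expected log demand, and even raises expected demand. A constant $s$ is a permanent rise in volatility. A path that drops to zero at a random time is a single temporary uncertainty shock, in the spirit of \cite{Bloom}.

\begin{proof}
We may assume that $y^\star(M)<\infty$. Fix a bounded stopping time $\tau$ of $W$, and put
\[
\Delta=C_0-\E C_\tau,\qquad b=\E\int_0^\tau A_t\,dt .
\]
By Lemma~\ref{lem:rand}, we may give $W$ an extra coordinate $W^0$ on which $X$, $c$ and $\tau$ do not depend. For $\pi\in(0,1)$ and $\eta>0$, choose an event of probability $\pi$ determined by $W^0_\eta$. Let $\tau_{\pi,\eta}$ equal $\tau\vee\eta$ on this event and $\eta$ otherwise. This is a bounded stopping time. Since $C$ is a supermartingale and $\E A_t\le1$,
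\[
\E C_{\tau_{\pi,\eta}}\le C_0-\pi\Delta,\qquad
\E A_{\tau_{\pi,\eta}}=1-h\,\E\int_0^{\tau_{\pi,\eta}}A_t\,dt\ge1-h(\pi b+\eta).
\]

Apply Proposition~\ref{prop:coupling} to $\tau_{\pi,\eta}$, with $\varepsilon=\theta s$. As $\beta\ge0$, we have $M_t^\theta\le\exp\int_0^t\varepsilon\,dB$. Lemma~\ref{lem:rand} then gives, for small $\eta$,
\[
\pi\Delta\le y^\star(M)\,\varphi\big(\bar g,\,1-h(\pi b+\eta)\big).
\]
Let $\eta\downarrow0$, divide by $\pi$, and let $\pi\downarrow0$. Since $\varphi(\bar g,1-h\pi b)/\pi\to b$, we obtain $\Delta\le y^\star(M)\,b$.

For an arbitrary $\tau$, apply this to $\tau\wedge t$ and let $t\to\infty$, using $\E C_{\tau\wedge t}\le\E C_\tau+\E C_t$ and $\E C_t\to0$. Every ratio in \eqref{eq:index} is therefore at most $y^\star(M)$.
\end{proof}

Assumption~\ref{ass:D} is preserved when the market is restarted at any date and state. The theorem therefore gives an inclusion between the continuation regions. It also gives a lower bound on the size of the effect.

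\begin{corollary}\label{cor:growth}
Let Assumption~\ref{ass:D} hold and let $M$ be given by \eqref{eq:mps}. Let $y^\star_-$ be the threshold without added risk when the growth rate of demand is cut from $\mu$ to $\mu-s^2/2$. Then
\[
y^\star(M)\ge y^\star_-\ge y^\star .
\]
\end{corollary}

\begin{proof}
Cutting the growth rate lowers every denominator in \eqref{eq:index}, so $y^\star_-\ge y^\star$. For the other inequality, apply Theorem~\ref{th:main} with $\beta=0$ to the market with the lower growth rate.
\end{proof}

The cut $s^2/2$ cannot be replaced by a larger one. This follows from Theorem~\ref{th:levy}(ii) below, applied to $M_t=\exp(sB_t+\eta t)$ with $\eta>0$.

\begin{rem}
The monotonicity of $(s_t)$ cannot be dropped: volatility announced for a later date can lower today's threshold. Take $\theta>1$, $I\equiv1$ and $X_t=xe^{-\theta s^2t}$, with $s>0$. Then $y^\star=h=\rho+\theta^2s^2$. Let the risk \eqref{eq:mps} start only at date $t_0$, and put $h'=h-\theta(\theta-1)s^2/2$.

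Nothing is learned before $t_0$, so a stopping time is either a constant below $t_0$ or at least $t_0$. For constants $t\le t_0$, the ratio in \eqref{eq:index} is $h(1-e^{-\rho t})/(1-e^{-ht})$, whose supremum is less than $h$. For $\tau\ge t_0$, Lemma~\ref{lem:WH}(ii) with $r=2$ gives
\[
J^\tau(y)-J^0(y)\le1-\frac yh-e^{-ht_0}\Big(\frac y{h'}-\frac yh-\frac{y^2e^{-\theta^2s^2t_0}}{4h'^2}\Big).
\]
For large $t_0$ the right side is negative at $y=h$, and hence also slightly below $h$. The new threshold is thus less than $h$.
\end{rem}

\subsection{Comparative statics in a L\'evy market}

With shocks the martingale $N$ in Step 1 can jump, and the coupling no longer applies. When the cost is a single exponential L\'evy process, we can use Lemma~\ref{lem:WH} instead.

\begin{lemma}\label{lem:res}
Under $\widetilde\Prob$, let $B$ be a standard Brownian motion independent of $Z$. Fix $b\in\R$ and put $Z^v_t=Z_t+\sqrt v\,B_t-bvt/2$. For $v>0$, the measure $\int_0^\infty e^{-\delta t}\,\widetilde\Prob(Z^v_t\in dz)\,dt$ has a density $u_v(z)$ that is continuous in $(v,z)$ and satisfies $u_v(z)\le u_v(0)$. Moreover,
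\begin{equation}\label{eq:dF}
F(Z^v)-F(Z)=\frac12\int_0^v\Big(u_r(0)-(1-b)\int_{-\infty}^0e^zu_r(z)\,dz\Big)dr .
\end{equation}
\end{lemma}

\begin{proof}
The characteristic exponent $\Psi_v$ of $Z^v$ satisfies $\operatorname{Re}\Psi_v(\xi)\ge v\xi^2/2$. By Fourier inversion, $Z^v_t$ has a continuous density $f^v_t$, and
\[
u_v(z)=\int_0^\infty e^{-\delta t}f^v_t(z)\,dt=\frac1{2\pi}\int_\R\frac{e^{-i\xi z}}{\delta+\Psi_v(\xi)}\,d\xi
\]
is jointly continuous. The strong Markov property at the first entrance into $[z-\eta,z+\eta]$ gives
\[
\int_{z-\eta}^{z+\eta}u_v\le2\eta\sup_{[-2\eta,2\eta]}u_v .
\]
Letting $\eta\downarrow0$ gives the classical inequality $u_v(z)\le u_v(0)$.

The function $(1-e^z)^+$ has derivative $-e^z\mathbf 1_{\{z<0\}}$. Its second derivative is the same function plus a unit mass at $0$. The heat equation therefore gives, for $v>0$,
\[
\frac{\partial}{\partial v}\widetilde\E\,(1-e^{Z^v_t})^+
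=\frac t2\Big(f^v_t(0)-(1-b)\int_{-\infty}^0e^zf^v_t(z)\,dz\Big).
\]
Integrate in $v$, and then against $t^{-1}e^{-\delta t}dt$. The order of integration can be exchanged because the first term in the bracket is nonnegative and the second is bounded.
\end{proof}

\begin{theorem}\label{th:levy}
Let $\theta>0$. Let $\log M$ be a L\'evy process that starts at $0$, is independent of the market and has Gaussian variance rate $s^2$. Suppose that $\E M_t^\theta=e^{\chi t}<\infty$.
\begin{itemize}
\item[(i)] If $\chi\le\theta^2s^2/2$, then $y^\star(M)\ge y^\star$ in every L\'evy market with $h>\chi$. The inequality is strict if $s>0$. In particular, the risk \eqref{eq:mps} with $s>0$ strictly raises the threshold.
\item[(ii)] If $\chi>\theta^2s^2/2$ and $M$ has no upward jumps, then $y^\star(M)<y^\star$ in some deterministic market with constant cost and $h>\chi$.
\end{itemize}
\end{theorem}

\begin{proof}
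(i) By the L\'evy--It\^o decomposition,
\[
M_t^\theta=e^{\theta sB_t}\,L_t\,e^{(\chi-\theta^2s^2/2)t},
\]
where $B$ is a Brownian motion, $L$ is independent of $B$, and $\E L_t=1$. Under $\widetilde\Prob$ these processes keep their law and are independent of $Z$. The function $q\mapsto(1-q)^+$ is convex and nonincreasing, so Jensen's inequality gives
\[
F(Z+\theta\log M)\ge F(Z+\theta sB).
\]
For $b=0$, the integrand in \eqref{eq:dF} is $\int_{-\infty}^0e^z\big(u_r(0)-u_r(z)\big)dz$. It is strictly positive, because $u_r\le u_r(0)$ and an integrable function cannot equal a positive constant on a half-line. Lemma~\ref{lem:WH}(i) completes the argument. For \eqref{eq:mps} we have $\chi=\theta(\theta-1)s^2/2$, so the condition holds.

(ii) As there are no upward jumps, $\psi(r)=\log\E M_1^{\theta r}$ is finite for all $r\ge0$. Dominated convergence in the L\'evy--Khintchine formula gives $\psi(r)/r^2\to\theta^2s^2/2$ as $r\to\infty$.

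Choose $\alpha\in(\theta^2s^2/2,\chi)$. Take $I\equiv1$, and a deterministic exponential demand with $h=\alpha r$. For large $r$ we have
\[
h>\max(\rho,\chi),\qquad \psi(r)-(h-\rho)r\le0 .
\]
Thus $y^\star=h$, and $(XM)^{\theta r}$ is a supermartingale. By Lemma~\ref{lem:WH}(ii),
\[
y^\star(M)\le(\alpha r-\chi)\frac r{r-1}<\alpha r=y^\star .\qedhere
\]
\end{proof}

\begin{rem}
Let $M$ be a jump diffusion with mean one, volatility $s$, jump intensity $\lambda$ and relative jump size $R$. The condition in (i) becomes
\[
\lambda\,\E\big[(1+R)^\theta-1-\theta R\big]\le\theta s^2/2 .
\]
It always holds for $\theta\le1$. For $\theta>1$, diffusive risk still raises the threshold, whereas a risk made only of compensated downward shocks can lower it.
\end{rem}

The same computation accounts for the construction lag of \cite{NP}. If the profit starts $n$ time units after the investment, then $y$ is replaced by $e^{-hn}y$ in $J^\tau$. The demand threshold $x^\star$ therefore satisfies $\kappa(x^\star)^\theta=e^{hn}y^\star$.

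\begin{proposition}\label{prop:lag}
In a L\'evy market with lag $n\ge0$, add the risk \eqref{eq:mps}, with $s>0$. Let $u$ be the density of Lemma~\ref{lem:res} for $v=\theta^2s^2$ and $b=1/\theta$. Then
\[
\frac{d\log x^\star}{d(s^2)}
=\frac12\Big[\theta\,u(0)-(\theta-1)\Big(n+\int_{-\infty}^0e^zu(z)\,dz\Big)\Big].
\]
This derivative is positive for every lag if $\theta\le1$. If $\theta>1$, it is positive for $n\le u(0)/(\theta-1)$ and negative for large $n$.
\end{proposition}

\begin{proof}
Differentiate \eqref{eq:dF}, and use $dh/d(s^2)=-\theta(\theta-1)/2$. The signs follow from $0\le\int_{-\infty}^0e^zu(z)\,dz<u(0)$.
\end{proof}

\subsection{Comparative statics with shocks and two cost components}

It is natural to ask whether Theorems~\ref{th:main} and \ref{th:levy} have a common extension. Consider
\begin{equation}\label{eq:example}
X_t=x\,e^{(\mu-\lambda m-\sigma^2/2)t+\sigma W_t}(1+m)^{N_t},\qquad
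I_t=1+\frac k\nu\,e^{-(\nu-\rho)t},
\end{equation}
where $W$ is one-dimensional and $N$ is an independent Poisson process with rate $\lambda$. The cost has a fixed part and a part that falls over time. Theorem~\ref{th:main} applies if $\lambda=0$, and Theorem~\ref{th:levy} applies if $k=0$.

\begin{theorem}\label{th:counter}
Let $\theta>1$, $\rho>0$, $\lambda>0$ and $0<\sigma_1<\sigma_2$. There are $\mu\in\R$, $m\in(-1,0)$, $k>0$ and $\nu>\rho$ such that \eqref{eq:example} has $h>0$ for both volatilities, and its threshold is strictly lower for $\sigma=\sigma_2$ than for $\sigma=\sigma_1$.
\end{theorem}

\begin{proof}
Take $\mu=\lambda m-\theta\sigma_2^2$ and put $\gamma=(1+m)^\theta\in(0,1)$. For both volatilities, $X^{2\theta}$ is a supermartingale. The two values of $h$ are
\[
h_j=\rho+\theta^2\sigma_2^2-\theta(\theta-1)\sigma_j^2/2+\lambda(1-\gamma),\qquad j=1,2 .
\]
They satisfy $\rho<h_2<h_1<\bar h$, where $\bar h=\rho+\theta^2\sigma_2^2+\lambda$. Neither $\bar h$ nor $h_1-h_2$ depends on $m$. Put $k=2\bar h$, and choose $m$ so close to $-1$ that
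\begin{equation}\label{eq:gamma}
\gamma(\rho+k+\lambda)<4\rho^2(h_1-h_2)/\bar h^2 .
\end{equation}
With $P_t=\kappa X_t^\theta$ and $P_0=y$, the gain from waiting until $\tau$ is
\[
G(\tau)=\E\int_0^\tau\big(e^{-\rho t}(\rho-P_t)+ke^{-\nu t}\big)dt .
\]

\smallskip
\emph{Step 1. The candidate thresholds.}
Let $w_j(y)=\sup_\tau\E\int_0^\tau e^{-\rho t}(\rho-P_t)\,dt$ be the value of waiting when $I\equiv1$ and $\sigma=\sigma_j$. It is Lipschitz and nonincreasing, with values in $[0,1]$. By Lemma~\ref{lem:WH}(ii) with $r=2$, it vanishes for $y\ge2\bar h$, and
\[
1-\frac y{h_j}\le w_j(y)\le1-\frac y{h_j}+\frac{y^2}{4h_j^2}.
\]
Consequently,
\[
w_1(y)-w_2(y)\ge\frac{y(h_1-h_2)}{\bar h^2}-\frac{y^2}{4\rho^2}.
\]
The function
\[
\ell_j(y)=y-\rho-k-\lambda w_j(\gamma y)
\]
is continuous and strictly increasing, with a root $\bar y_j\in[\rho+k,\rho+k+\lambda]$. By \eqref{eq:gamma}, $w_1(\gamma\bar y_1)>w_2(\gamma\bar y_1)$, and hence $\bar y_2<\bar y_1$. It remains to show that the threshold for $\sigma_j$ tends to $\bar y_j$ as $\nu\to\infty$. We drop the index $j$.

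\smallskip
\emph{Step 2. Waiting is strictly better if $y<\bar y$.}
Wait for a time $t$, and then follow a nearly optimal rule for $w$. Keep only the part of $\E\,w(P_t)$ that comes from paths with exactly one jump. As $t\downarrow0$,
\[
\sup_\tau G(\tau)\ge(\rho+k-y)t+\lambda w(\gamma y)t+o(t)=-\ell(y)t+o(t),
\]
which is positive for small $t$.

\smallskip
\emph{Step 3. Investing is optimal if $y>\bar y$ and $\nu$ is large.}
Choose $\eta>0$ with $y-\eta>\bar y$ and $\gamma(y+\eta)<y-\eta$. Let $\vartheta$ be the exit time of $P$ from $(y-\eta,y+\eta)$. Any jump causes an exit, and $w(P_\vartheta)=0$ at a continuous exit.

Fix $\tau$. On $\{\vartheta\le\tau\}$, the conditional gain after $\vartheta$ is at most $e^{-\rho\vartheta}\big(w(P_\vartheta)+k/\nu\big)$. Compensating the Poisson process gives
\[
\E\big[e^{-\rho\vartheta}w(P_\vartheta);\,\vartheta\le\tau\big]
=\E\int_0^{\tau\wedge\vartheta}e^{-\rho t}\lambda w(\gamma P_t)\,dt .
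\]
Since $ke^{-\nu t}\le ke^{-\rho t}$, it follows that
\[
G(\tau)\le-\ell(y-\eta)\,\E\int_0^{\tau\wedge\vartheta}e^{-\rho t}dt
+\frac k\nu\,\E\big[e^{-\rho\vartheta};\,\vartheta\le\tau\big].
\]
Dynkin's formula for $e^{-\rho t}(P_t-y)^2/\eta^2$ shows that
\[
\E\big[e^{-\rho\vartheta};\,\vartheta\le\tau\big]\le L\,\E\int_0^{\tau\wedge\vartheta}e^{-\rho t}dt ,
\]
with a constant $L$ that depends on neither $\tau$ nor $\nu$. Hence $G(\tau)\le0$ for all $\tau$ once $\nu\ge kL/\ell(y-\eta)$.
\end{proof}

The proof shows how the reversal arises. The rapidly falling cost makes the firm consider only a very short delay, during which diffusive risk reveals almost nothing. The delay still protects the firm against a collapse in demand. Higher volatility raises the value that the project would keep after such a collapse, so this protection is worth less.

\section{Conclusion}

For isoelastic profit and no construction lag, added independent demand volatility does not lower the investment threshold in two broad settings. The first is a Brownian market with any cost satisfying \eqref{eq:exc}, where the volatility may be permanent or fading. The second is a two-factor exponential L\'evy market, where it is permanent. In both, the value of waiting offsets the Hartman--Abel effect, however large the elasticity. The sign can be reversed by volatility that is only announced, by a long lag, by added downward jump risk, or by downward shocks combined with two cost components.

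Two questions remain open. We do not know whether Theorem~\ref{th:main} holds when demand also has upward jumps. Nor do we know which profit functions other than powers satisfy it.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:rand}}

Let $H_t$ be a nondecreasing, right-continuous version of $\Prob(\tau\le t\mid\F_\infty)$. It is adapted, so $\tau_r=\inf\{t:H_t\ge r\}$ is a stopping time for each $r\in(0,1)$. Given $\F_\infty$, the time $\tau$ has the law of $\tau_r$ with $r$ uniform on $(0,1)$. The inequality holds for each $\tau_r$ by \eqref{eq:index}, and we integrate over $r$.

If the filtration is enlarged by an independent process, every stopping time of the larger filtration is a randomized stopping time of the smaller one. This gives the last assertion.\qed

\subsection{Proof of Lemma~\ref{lem:WH}}

(i) Put $q=y/(hC_0)$. The strong Markov property and the change of measure give
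\[
J^\tau(y)=C_0\,\widetilde\E\big[e^{-\delta\tau}(qe^{Z_\tau}-1);\,\tau<\infty\big],
\qquad \widetilde\E e^{Z_t}=e^{(\delta-h)t}.
\]
The process $Z$ is a L\'evy process in the firm's filtration. By the argument of Lemma~\ref{lem:rand}, it therefore suffices to use stopping times of $Z$.

Let $T$ be an independent exponential time with rate $\delta$, and put $S=\sup_{t\le T}Z_t$. Mordecki \cite[Theorem 1]{Mordecki} proves that, if $\widetilde\E e^{Z_1}<e^\delta$, then $\widetilde\E e^S<\infty$ and
\[
\sup_\tau\widetilde\E\big[e^{-\delta\tau}(qe^{Z_\tau}-1)^+;\,\tau<\infty\big]
=\widetilde\E\Big(\frac{qe^S}{\widetilde\E e^S}-1\Big)^+ .
\]
The positive part on the left is immaterial, since $\tau=\infty$ is allowed. The essential infimum of $S$ is $0$, so the right side equals $q-1$ exactly when $q\ge\widetilde\E e^S$. Thus $y^\star=hC_0\,\widetilde\E e^S$.

By the Wiener--Hopf factorization \cite[Section VI.2]{Bertoin}, $S$ and $Z_T-S$ are independent, and $\widetilde\E e^{Z_T-S}=e^{-F(Z)}$. Since $\widetilde\E e^{Z_T}=\delta/h$, the formula for $y^\star$ follows. In a deterministic market,
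\[
F(Z)=\int_0^\infty\frac{(e^{-\delta t}-e^{-ht})^+}t\,dt=\log\max(h/\delta,1).
\]

(ii) With $P_t=\kappa X_t^\theta$, we have $J^\tau(y)=\E[e^{-\rho\tau}(P_\tau/h-1);\,\tau<\infty]$. For $z\ge0$,
\[
z-1\le\frac{(r-1)^{r-1}}{r^r}\,z^r,
\]
with equality at $z=r/(r-1)$. Optional sampling for the supermartingale $P^r$ gives the bound on $V$. At $y=hr/(r-1)$ this bound equals $J^0(y)$, so immediate investment is optimal there.\qed

\end{document}
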